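\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usetikzlibrary{arrows}
\usepackage[margin=3.4cm]{geometry}

\makeatletter
\let\c@definition\c@theorem
\let\c@lemma\c@theorem
\let\c@corollary\c@theorem
\let\c@remark\c@theorem
\let\c@example\c@theorem
\let\c@proposition\c@theorem
\makeatother

\newcommand{\N}{\mathbb{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Cost}{\mathsf{Cost}}
\newcommand{\Dev}{\mathsf{Dev}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\code}{\mathsf{code}}
\newcommand{\out}[1]{\langle\sigma\rangle_{#1}}

\title{Subgame Perfect Secure Equilibria in Quantitative
  Reachability/Safety Games: Undecidability and Infinite Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  We consider turn-based games on finite graphs in which every edge
  takes one unit of time, and each player wants either to reach a set
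  of vertices early or to stay away from one as long as he can. These
  games always have Nash, secure and subgame perfect equilibria in
  pure strategies. We ask for a pure equilibrium that is secure in
  every subgame. With four players, its existence is
  $\Sigma^1_1$-complete, and some game has such equilibria but no
  computable, or even hyperarithmetical, one. With three players,
  some game has such equilibria but none with finite memory. The
  number three is optimal: with two players, finite memory suffices
  whenever such an equilibrium exists, and existence is decidable.
\end{abstract}

\section{Introduction}

\paragraph{General framework.}
A system made of several components with their own aims can be
modeled as a multiplayer game on a finite graph. An equilibrium of
the game is then a joint behavior that no component wants to abandon.
To use it in synthesis, one must be able to tell whether it exists
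and to implement it, preferably with finite automata.

Brihaye, Bruy\`ere and De~Pril~\cite{BBD} studied these two questions
for \emph{quantitative reachability/safety games}. There, a
reachability player minimizes the time of the first visit to his goal
set, and a safety player maximizes the time of the first visit to his
bad set. They showed that every such game has a finite-memory Nash
equilibrium. For two reachability players, they also obtained
finite-memory \emph{secure} equilibria~\cite{CHJ}, in which a player
cannot harm his opponent at no cost to himself. In that case any
secure equilibrium can even be replaced by a finite-memory one of the
same \emph{type}, that is, visiting the same goal sets. Their
conclusion asks about secure equilibria for more players, about the
amount of memory needed, and about subgame perfection.

\paragraph{Security meets subgame perfection.}
The equilibria of~\cite{BBD} rest on threats that the players may
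have no interest in carrying out. The usual remedy is to require the
equilibrium condition after every history. Applied to secure
equilibria, it gives the \emph{subgame perfect secure equilibria}
(SPSE) of Brihaye, Bruy\`ere, De~Pril and Gimbert~\cite{BBDG}. We
examine how much of the theory of~\cite{BBD} survives this
requirement.

\paragraph{Related work.}
Each of the two refinements can be met separately. The costs
of~\cite{BBD} are continuous after rescaling, so subgame perfect
equilibria exist by~\cite{FL}. Secure equilibria exist for any number
of players by a theorem of De~Pril, Flesch, Kuipers, Schoenmakers and
Vrieze~\cite{DFKSV}, who ask whether it extends to SPSE.

When all objectives are reachability objectives, finite memory
suffices both for secure equilibria~\cite{BBDG} and for subgame
perfect equilibria~\cite{BBMR}, and the constrained existence of the
latter is \textsc{PSpace}-complete~\cite{BBGRV}. For Nash equilibria,
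the memory can be bounded in terms of the number of players
alone~\cite{Main}. The result nearest to our subject is that two
reachability players always have an SPSE~\cite[Theorem~3.1]{BBDG}.

Bruy\`ere, Grandmont, Meunier and Raskin~\cite{BGMR} decide the
constrained existence of subgame perfect equilibria for arbitrary
preferences over finitely many $\omega$-regular payoffs. This covers
SPSE for qualitative objectives. Their algorithm remembers the
payoffs announced while one player deviates repeatedly. Our lower
bound exploits the same accumulation of announcements, now with
infinitely many cost profiles. Undecidability is known for Nash
equilibria of stochastic games~\cite{UW}, but it involves both random
moves and constraints on the payoffs.

\paragraph{Our contribution.}
We work with pure strategies in the model of~\cite{BBD}, without
weights, and we put no constraint on the equilibrium.
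\begin{itemize}
\item[\textbullet] With \emph{four} players, of whom only two ever
  move, the existence of an SPSE is $\Sigma^1_1$-complete. Some game
  has an SPSE but no hyperarithmetical one. The existence of a
  finite-memory SPSE is undecidable too (Theorem~\ref{theo:four}).
\item[\textbullet] With \emph{three} players, a game with twenty
  vertices has an SPSE but no finite-memory SPSE
  (Theorem~\ref{theo:three}).
\item[\textbullet] With \emph{two} players, every SPSE can be
  replaced by a finite-memory one with the same costs, and existence
  is decidable (Theorem~\ref{theo:two}).
\end{itemize}
The type-preservation theorem of~\cite{BBD} for secure equilibria
thus extends to SPSE and to safety objectives for two players, and
fails for three. We know of no earlier undecidability or
infinite-memory result for SPSE. We do not settle whether existence
is decidable with three players.

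\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} gives the definitions and a tool used in
both lower bounds. Undecidability is proved in
Section~\ref{sec:four}. Section~\ref{sec:mem} treats games with three
and two players. Section~\ref{sec:ext} transfers the lower bounds to
discounted games.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions}

The games are those of~\cite{BBD}, and the equilibria those
of~\cite{BBDG}.

\begin{definition}
  A \emph{quantitative reachability/safety game}, or simply a
  \emph{game}, consists of
  \begin{itemize}
  \item[\textbullet] a finite set $\Pi$ of players, split into
    reachability players $\Pi_r$ and safety players~$\Pi_s$,
  \item[\textbullet] a finite directed graph $(V,E)$ without dead
    ends, an initial vertex $v_0$, and a partition $(V_i)_{i\in\Pi}$
    of $V$ whose parts may be empty,
  \item[\textbullet] a set $S_i\subseteq V$ for each player, called
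    his \emph{goal set} if $i\in\Pi_r$ and his \emph{bad set} if
    $i\in\Pi_s$.
  \end{itemize}
\end{definition}

\emph{Plays} and \emph{histories} are the infinite and the finite
paths from $v_0$. The length $|h|$ of a path counts its edges. For a
play $\rho=\rho_0\rho_1\ldots$, the \emph{time} of player~$i$ is
$t_i(\rho)=\min\{l \mid \rho_l\in S_i\}$, with
$\min\emptyset=\infty$. His \emph{cost} is
\[
  \Cost_i(\rho)=t_i(\rho)\ \text{ if } i\in\Pi_r,
  \qquad
  \Cost_i(\rho)=-t_i(\rho)\ \text{ if } i\in\Pi_s .
\]
The \emph{type} of $\rho$ is the set of players whose time is finite.

A \emph{strategy} $\sigma_i$ maps each history ending in a vertex of
$V_i$ to a successor of that vertex. It is \emph{finite-memory}, with
$m$ states, if $\sigma_i(h)$ depends only on the last vertex of $h$
and on the state that a fixed $m$-state deterministic automaton
reaches on~$h$. Let $\sigma=(\sigma_i)_{i\in\Pi}$ be a strategy
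profile and $h$ a history. We write $\out{h}$ for the play that
begins with $h$ and then follows~$\sigma$. The \emph{outcome} of
$\sigma$ is $\out{v_0}$, and the costs and type of $\sigma$ are those
of its outcome. We write $\Dev_j(\sigma,h)$ for the set of plays that
begin with $h$ and then follow $\sigma_i$ for all $i\neq j$.

\begin{definition}
  Player~$j$ \emph{prefers} $\rho'$ to $\rho$, written
  $\rho\prec_j\rho'$, if
  \begin{itemize}
  \item[\textbullet] $\Cost_j(\rho')<\Cost_j(\rho)$, or
  \item[\textbullet] $\Cost_j(\rho')=\Cost_j(\rho)$ and
    $\Cost_i(\rho')\geq\Cost_i(\rho)$ for all $i$, with at least one
    strict inequality.
  \end{itemize}
  A \emph{profitable deviation} of player~$j$ after $h$ is a play
  $\rho'\in\Dev_j(\sigma,h)$ with $\out{h}\prec_j\rho'$. The profile
  $\sigma$ is a \emph{secure equilibrium} if no player has a
  profitable deviation after the history~$v_0$. It is a \emph{subgame
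  perfect secure equilibrium} (SPSE) if no player has one after any
  history.
\end{definition}

A reachability player and a safety player together allow us to test
times for equality.

\begin{remark}\label{rem:twins}
  Let $a\in\Pi_r$ and $b\in\Pi_s$, and suppose that $t_a=t_b$ holds
  on $\rho$ and on $\rho'$. If $\rho\prec_j\rho'$ and
  $\Cost_j(\rho)=\Cost_j(\rho')$, then $t_a(\rho)=t_a(\rho')$.
  Indeed, any change of this time lowers the cost of $a$ or the cost
  of~$b$.
\end{remark}

We study the counterparts for SPSE of the two problems of~\cite{BBD}.

\begin{problem}\label{pbm:ex}
  Given a game, does it have an SPSE?
\end{problem}

\begin{problem}\label{pbm:mem}
  If a game has an SPSE, does it have a finite-memory SPSE of the
  same type?
\end{problem}

\subsection{A Cycle that Excludes Equilibria}

The following tool turns a constraint on an equilibrium into a
condition for its existence. It adapts the well-known game without
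subgame perfect equilibrium of Solan and Vieille~\cite{SV}.

We say that a game \emph{starts with the cycle $AB$} if $1\in\Pi_r$,
$2\in\Pi_s$, and
\begin{itemize}
\item[\textbullet] $v_0=A\in V_1$ and $B\in V_2$, and these two
  vertices belong to no set $S_i$,
\item[\textbullet] the successors of $A$ are $B$ and one other
  vertex, from which there is a single infinite path; this path
  visits $S_2$ and no other $S_i$,
\item[\textbullet] the successors of $B$ are $A$ and some other
  vertices, called \emph{exits}.
\end{itemize}
A play is \emph{generous} if it visits $S_1$ and no bad set.

\begin{lemma}\label{lem:cycle}
  In a game that starts with the cycle $AB$, no SPSE $\sigma$
  satisfies the following two conditions for all $h\in(AB)^+$:
  \begin{enumerate}
  \item[(a)] for some exit $u$, the play $\out{hu}$ avoids $S_2$;
  \item[(b)] for every exit $u$, the play $\out{hu}$ visits $S_2$ or
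    is generous.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Suppose that $\sigma$ does, and let $h\in(AB)^+$. By~(a), player~2
  can avoid $S_2$ after $h$, so $\out{h}$ avoids $S_2$. This play is
  not $(AB)^\omega$. Otherwise player~1 could leave the cycle after
  $hA$, which raises the cost of player~2 and changes no other cost.
  Hence $\out{h}$ leaves the cycle through an exit, and it is
  generous by~(b).

  After any history in $(AB)^*A$, player~1 therefore pays a finite
  cost if he moves to $B$, and an infinite one otherwise. So he
  always moves to $B$, and $(AB)^\omega\in\Dev_2(\sigma,AB)$. Compare
  this play with the generous play $\out{AB}$. All safety players
  keep their costs, no reachability player pays less, and player~1
  pays more. It is thus a profitable deviation of player~2, a
  contradiction. \qed
\end{proof}

\begin{example}\label{ex:two}
  Take two players and the edges $A\to B$, $B\to A$, $A\to X$ and
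  $B\to Y$, with loops on $X$ and $Y$. Let $S_1=\{Y\}$ and
  $S_2=\{X\}$. Every profile satisfies (a) and~(b), so this game has
  no SPSE. In particular, the existence theorem of~\cite{DFKSV} does
  not extend to SPSE, and Problem~\ref{pbm:ex} has negative
  instances.
\end{example}

\section{Existence of an Equilibrium}\label{sec:four}

In this section we show that Problem~\ref{pbm:ex} is highly
undecidable.

\begin{theorem}\label{theo:four}
  Consider four-player games in which only two players own vertices.
  \begin{enumerate}
  \item[$(i)$] The existence of an SPSE is $\Sigma^1_1$-complete.
  \item[$(ii)$] Some such game has an SPSE but no hyperarithmetical
    SPSE, and so no computable one.
  \item[$(iii)$] The existence of a finite-memory SPSE is
    undecidable. No computable function of the game bounds the number
    of states needed when there is one.
  \end{enumerate}
\end{theorem}

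The proof forces every SPSE to contain an infinite sequence of
numbers that obeys a local rule. A \emph{window constraint} is a
nonempty set $W\subseteq\N^k$, with $k\geq2$, given by a Boolean
combination of equations $n_i=c$ and $n_i=n_j+c$. Here
$n_0,\ldots,n_{k-1}$ are the coordinates and $c\in\N$. A
\emph{$W$-sequence} is an infinite sequence of natural numbers in
which any $k$ consecutive terms form a tuple of $W$.

\begin{proposition}\label{prop:game}
  From a window constraint $W$ one can compute a four-player game
  $\G_W$, in which only two players own vertices, such that:
  \begin{enumerate}
  \item[$(i)$] If there is a $W$-sequence, then $\G_W$ has an SPSE.
    If there is a periodic one, then $\G_W$ has a finite-memory SPSE.
  \item[$(ii)$] If $\sigma$ is an SPSE of $\G_W$, then some
    $W$-sequence is computable with oracle~$\sigma$. If $\sigma_2$ is
    finite-memory with $m$ states, the terms of this sequence are
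    less than $m$.
  \end{enumerate}
\end{proposition}

The idea is as follows. Player~1 may go around a cycle as often as he
likes, and we call each round a stage. At every stage, an SPSE has to
prescribe a \emph{declaration}, in which player~2 selects a number by
waiting before he moves to a vertex~$T$. Player~1 may instead go on
and start a \emph{test}. This is profitable exactly when he does so
within $k$ stages and reaches $T$ at the declared time. In a test,
player~2 can block access to $T$ at no more than $k$ moments, and if
he blocks $k$ moments they encode a tuple of $W$. So the last $k$
declared numbers must form such a tuple.

\subsection{Construction of the Game}

Fix $W\subseteq\N^k$ and set $p=k+1$. Let
$\code(n_0,\ldots,n_{k-1})\in\{0,1\}^\omega$ be the word that has a
$1$ exactly at the positions $pn_i+i$, for $0\leq i<k$. Positions are
numbered from~$0$.

\begin{lemma}\label{lem:aut}
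  One can compute a finite automaton $\mathcal A$ over $\{0,1\}$,
  with initial state $q_0$ and with a transition leaving every state,
  such that the set $L$ of labels of infinite paths from $q_0$
  satisfies:
  \begin{enumerate}
  \item[$(i)$] a word of $L$ has at most $k$ letters $1$, and none at
    a position congruent to $k$ modulo $p$;
  \item[$(ii)$] for $\bar n\in\N^k$, we have $\code(\bar n)\in L$ if
    and only if $\bar n\in W$. In that case $\code(\bar n)$ labels a
    unique path from $q_0$, and this path is eventually constant.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Cut each code after its last $1$. The resulting words are those
  that end with $1$ and have exactly one $1$ in each of the position
  classes $0,\ldots,k-1$ modulo $p$, and none in class $k$. They form
  a regular language. An equation $n_i=c$ fixes the position of one
  letter $1$, and an equation $n_i=n_j+c$ fixes the difference
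  between two such positions. So the cut codes of the tuples of $W$
  form an effectively regular language.

  Take a deterministic automaton for it, and keep only the states
  that lie on an accepting path. No cut code is a proper prefix of
  another, so no transition leaves an accepting state. Add a loop
  labeled $0$ on each accepting state. An infinite path that meets an
  accepting state is labeled by the code of a tuple of $W$. On any
  other infinite path, every prefix of the label is a proper prefix
  of a cut code, so the label has fewer than $k$ letters $1$ and none
  in class~$k$. Both claims follow. \qed
\end{proof}

The game $\G_W$ has $\Pi_r=\{1,3\}$, $\Pi_s=\{2,4\}$ and initial
vertex $A$. Its edges are listed below (see also
Figure~\ref{fig:GW}).
\[
\begin{array}{l}
  A\to B,\,X \qquad B\to A,\,Y,\,I \qquad I\to Z,\,G \qquad
  G\to P,\,U_1 \qquad P\to G,\,D_1,\,K\\[3pt]
  U_1\to U_2\to U_3 \qquad D_1\to\cdots\to D_{2k}\to C_0\\[3pt]
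  C_0\to C_1\to\cdots\to C_{2p-1}\to C_0 \qquad C_0\to T \qquad
  K\to q_0
\end{array}
\]
The states and the transitions of $\mathcal A$ are vertices too. A
transition $\delta$ from $q$ to $q'$ gives the edges
$q\to\delta\to q'$, and also the edge $\delta\to T$ if its label
is~$0$. The only edge leaving each of $X,Y,Z,U_3,T$ is a loop.

Player~1 owns $A$, $I$, $P$ and the transitions of $\mathcal A$.
Player~2 owns all other vertices. Finally,
\[
  S_1=\{Y,U_3\},\qquad S_2=\{X,U_3,D_{2k},K\},\qquad
  S_3=\{T\},\qquad S_4=\{T,Z\}.
\]
This game starts with the cycle $AB$, and its exits are $Y$ and $I$.

\begin{figure}[ht]
  \centering
  \begin{tikzpicture}[->,>=stealth',auto,
      one/.style={draw,circle,inner sep=1pt,minimum size=6mm},
      two/.style={draw,rectangle,inner sep=2pt,minimum size=5.5mm}]
    \everymath{\scriptstyle}
    \node[one] (A) at (0,0) {$A$};
    \node[two] (B) at (1.5,0) {$B$};
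    \node[one] (I) at (3,0) {$I$};
    \node[two] (G) at (4.5,0) {$G$};
    \node[one] (P) at (6,0) {$P$};
    \node[two,label=below:{$S_2$}] (X) at (0,-1.3) {$X$};
    \node[two,label=below:{$S_1$}] (Y) at (1.5,-1.3) {$Y$};
    \node[two,label=below:{$S_4$}] (Z) at (3,-1.3) {$Z$};
    \node[two,label=below:{$S_1,S_2$}] (U) at (4.5,-1.3) {$U_3$};
    \node[two,label=above:{$S_2$}] (D) at (7.6,0.8) {$D_{2k}$};
    \node[two] (C) at (9.2,0.8) {$C_0$};
    \node[two,label=below:{$S_2$}] (K) at (7.6,-0.8) {$K$};
    \node[two,dashed,rounded corners] (Q) at (9.2,-0.8) {$\mathcal A$};
    \node[two,label=below:{$S_3,S_4$}] (T) at (10.8,0) {$T$};
    \draw (-0.8,0) -- (A);
    \path (A) edge[bend left] (B) (B) edge[bend left] (A)
      (B) edge (I) (I) edge (G)
      (G) edge[bend left] (P) (P) edge[bend left] (G)
      (A) edge (X) (B) edge (Y) (I) edge (Z) (G) edge node {$3$} (U)
      (P) edge node {$2k$} (D) (D) edge (C) (C) edge (T)
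      (C) edge[loop above] node {$2p$} (C)
      (P) edge (K) (K) edge (Q) (Q) edge (T);
  \end{tikzpicture}
  \caption{The game $\G_W$. Circles belong to player~1 and solid
    squares to player~2. A number on an arrow is the length of a
    path. The loops on $X,Y,Z,U_3,T$ are not drawn.}
  \label{fig:GW}
\end{figure}

Fix a history $h\in(AB)^+I$. For $s\geq0$, \emph{stage $s$} consists
of the histories $h(GP)^sG$ and $h_s=h(GP)^{s+1}$. We set
$\ell_s=|h_s|=|h|+2s+2$. The plays that extend $hG$ are of four
kinds.
\begin{itemize}
\item[\textbullet] The \emph{endless} play is $h(GP)^\omega$.
\item[\textbullet] The \emph{abort} at stage $s$ moves to $U_1$ after
  $h(GP)^sG$.
\item[\textbullet] The \emph{declaration of $n$} at stage $s$ moves
  to $D_1$ after $h_s$, goes $n$ times around the cycle through
  $C_0$, and then moves to $T$. We allow $n=\infty$.
\item[\textbullet] A \emph{test} at stage $s$ moves to $K$ after
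  $h_s$. Player~2 then chooses transitions of~$\mathcal A$, numbered
  from $0$. The test is \emph{stopped at $m$} if player~1 moves to
  $T$ from transition number $m$, with $m=\infty$ if he never does.
\end{itemize}
Counting edges gives the following times.
\[
\begin{array}{l@{\qquad}c@{\qquad}c@{\qquad}c}
  & t_1 & t_2 & t_3=t_4\\ \hline
  \text{endless play} & \infty & \infty & \infty\\
  \text{abort at stage } s & \ell_s+2 & \ell_s+2 & \infty\\
  \text{declaration of $n$ at stage } s & \infty & \ell_s+2k &
    \ell_s+2k+2+2pn\\
  \text{test at stage $s$ stopped at } m & \infty & \ell_s+1 &
    \ell_s+4+2m
\end{array}
\]

\begin{lemma}\label{lem:compare}
  Let $\rho$ be the declaration of a finite number $n$ at stage $s$.
  Player~1 prefers to $\rho$ neither the endless play nor any
  declaration at a stage $r\geq s$. He prefers to $\rho$ a test at
  stage $r\geq0$ stopped at $m$ if and only if
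  \begin{equation}\label{eq:match}
    r\leq s+k-1 \qquad\text{and}\qquad m=pn+(s-r+k-1).
  \end{equation}
\end{lemma}

\begin{proof}
  All these plays $\rho'$ have $t_1=\infty$ and $t_3=t_4$. By
  Remark~\ref{rem:twins}, $\rho\prec_1\rho'$ holds if and only if
  $t_2(\rho')<t_2(\rho)$ and $t_3(\rho')=t_3(\rho)$. The first
  condition fails for the endless play and for declarations at stages
  $r\geq s$. For a test, the two conditions read $2r+1<2s+2k$ and
  $2r+4+2m=2s+2k+2+2pn$, which is~\eqref{eq:match}. \qed
\end{proof}

\subsection{Equilibria and Sequences}

\begin{proof}[of Proposition~\ref{prop:game}$(i)$]
  Take a $W$-sequence and index it as $(n_s)_{s\geq1-k}$. We define a
  profile $\sigma$.
  \begin{itemize}
  \item[\textbullet] Player~1 moves from $A$ to $X$, from $I$ to $Z$
    and from $P$ to $D_1$. He never stops a test.
  \item[\textbullet] Player~2 moves from $B$ to $I$ and from $G$ to
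    $P$. In a declaration at stage $s$, he moves from $C_0$ to $T$
    when at least $n_s$ rounds have been made. In a test at stage
    $r$, he follows the path labeled by
    $\code(n_{r-k+1},\ldots,n_r)$. If the history has left this path,
    he uses a fixed transition in each state.
  \end{itemize}
  If the sequence is periodic, then $\sigma$ is finite-memory. It is
  enough to store the stage modulo the period, a bounded number of
  rounds, and a position on one of finitely many eventually constant
  paths.

  Let $g$ be any history. Players~3 and~4 never move, so it remains
  to check that players~1 and~2 have no profitable deviation
  after~$g$.
  \begin{enumerate}
  \item[(1)] \emph{$g$ has visited one of $X,Y,Z,U_1,D_1,K$.} In the
    first four cases only one play extends $g$. In the last two, all
    plays extending $g$ have the same $t_1$ and the same $t_2$, and
    they satisfy $t_3=t_4$. By Remark~\ref{rem:twins}, neither player
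    prefers one of them to another.

  \item[(2)] \emph{$g$ belongs to stage $s$.} Then $\out{g}$ is the
    declaration of $n_s$ at stage $s$. Player~2 can make another
    declaration at this stage, which is not profitable by case~(1).
    If $g$ ends in $G$ he can also abort, but this raises his cost
    since $\ell_s+2<\ell_s+2k$.

    Player~1 can obtain only the endless play, and declarations or
    tests at stages $r\geq s$. By Lemma~\ref{lem:compare}, a
    profitable deviation is a test at a stage $r$ with
    $s\leq r\leq s+k-1$, stopped at $pn_s+i$, where $i=s-r+k-1$. We
    have $0\leq i<k$, and coordinate $i$ of the tuple
    $(n_{r-k+1},\ldots,n_r)$ is $n_s$. So transition number $pn_s+i$
    is labeled $1$, and the test cannot be stopped there.

  \item[(3)] \emph{$g$ ends in $B$ or $I$.} Then $\out{g}$ goes to
    $Z$ through $I$. If player~1 moves to $G$ instead, he keeps
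    $t_1=\infty$, because player~2 never aborts. He also increases
    $t_4$, which lowers the cost of player~4. If $g$ ends in $B$,
    player~2 has two deviations. Moving to $A$ leads to $X$ and
    raises his cost. Moving to $Y$ keeps his cost and lowers that of
    player~1. None of these deviations is profitable.

  \item[(4)] \emph{$g$ ends in $A$.} Then $\out{g}=gX^\omega$, and
    only player~1 can change the play. If he does, the play passes
    through $B$ and $I$. He keeps $t_1=\infty$ and increases $t_2$,
    which lowers the cost of player~2. \qed
  \end{enumerate}
\end{proof}

\begin{proof}[of Proposition~\ref{prop:game}$(ii)$]
  Let $\sigma$ be an SPSE. Plays through the exit $Y$ are generous.
  By Lemma~\ref{lem:cycle}, there is thus a history $h\in(AB)^+I$
  such that $\out{h}$ avoids~$S_2$. We consider the stages that
  follow $h$, and we set $\pi_s=\out{h_s}$.

  \smallskip\noindent
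  \emph{Step 1: $\sigma$ prescribes no abort and no test.}
  The play $\out{h}$ avoids $U_3$, so it has $t_1=\infty$. If
  player~2 aborted at some stage, player~1 could move to the first
  such stage and get a finite cost. Hence player~2 moves from $G$ to
  $P$ at every stage. If $\sigma_1(h_s)$ were $K$, the play
  prescribed after $h(GP)^sG$ would have $t_2=\ell_s+1$, and aborting
  would be profitable for player~2. So each $\pi_s$ is the endless
  play or a declaration.

  Let $w_r\in L$ be the label of the path that $\sigma_2$ follows
  after $h_rK$ when player~1 never stops the test. Since player~2
  never aborts, we get the following property.
  \begin{quote}
    $(\ast)$ If $s\leq r$, and if $m=\infty$ or $w_r$ has a $0$ at
    position $m$, then $\Dev_1(\sigma,h_s)$ contains a test at stage
    $r$ stopped at $m$.
  \end{quote}

  \noindent
  \emph{Step 2: $\pi_s$ declares a finite number.}
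  Otherwise $\pi_s$ has $t_1=t_3=t_4=\infty$ and $t_2>\ell_s+1$.
  Player~1 then prefers a test at stage $s$ that is never stopped,
  and $(\ast)$ gives a profitable deviation.

  \smallskip\noindent
  \emph{Step 3: this declaration is made at stage $s$.}
  Suppose that $\pi_s$ is the declaration of $n$ at stage $r+1$, with
  $r\geq s$. Then $\pi_r=\pi_s$. By Lemma~\ref{lem:compare}, player~1
  prefers to this play a test at stage $r$ stopped at $pn+k$. By
  Lemma~\ref{lem:aut}$(i)$, the word $w_r$ has a $0$ at that
  position. So $(\ast)$ gives a profitable deviation after $h_r$, a
  contradiction. We write $n_s$ for the number declared by $\pi_s$.

  \smallskip\noindent
  \emph{Step 4: $(n_s)_{s\geq0}$ is a $W$-sequence.}
  Let $r\geq k-1$ and $0\leq i<k$, and set $s=r-k+1+i$. By
  Lemma~\ref{lem:compare}, player~1 prefers to $\pi_s$ a test at
  stage $r$ stopped at $pn_s+i$. As $s\leq r$, property $(\ast)$
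  forces $w_r$ to have a $1$ at that position. This gives $k$
  distinct positions, and $w_r$ has at most $k$ letters $1$. Hence
  $w_r=\code(n_{r-k+1},\ldots,n_r)$, and this tuple belongs to $W$ by
  Lemma~\ref{lem:aut}$(ii)$.

  \smallskip
  The number $n_s$ is computed by running $\sigma$ from $h_s$ until
  $T$ is reached. Suppose finally that $\sigma_2$ has $m$ states. Its
  states at the $n_s+1$ visits of $\pi_s$ to $C_0$ are pairwise
  distinct, since otherwise $\pi_s$ would never leave the cycle. Thus
  $n_s<m$. \qed
\end{proof}

\subsection{Sequences and Computations}

It remains to see that window constraints can describe computations.
We use counter machines that may guess an arbitrary number, a
classical source of high undecidability (see~\cite{AP}). An
\emph{infinite path} of a relation $R\subseteq\N^2$ is a sequence
$(b_i)_{i\geq0}$ with $(b_i,b_{i+1})\in R$ for all $i$.

\begin{lemma}\label{lem:machine}
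  From an index of a recursively enumerable relation $R\subseteq\N^2$
  one can compute a window constraint $W$ such that:
  \begin{enumerate}
  \item[$(i)$] if $R$ has an infinite path (resp.\ a cycle), then
    there is a $W$-sequence (resp.\ a periodic $W$-sequence);
  \item[$(ii)$] every $W$-sequence computes an infinite path of $R$,
    which is bounded if the sequence is bounded.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Take a deterministic counter machine, with increments, decrements
  and zero tests, that halts from the counter values
  $(a,b,0,\ldots,0)$ if and only if $(a,b)\in R$~\cite{Minsky}. We
  consider tuples $x=(q,\bar c,f,b)\in\N^d$. Here $q$ is an
  instruction number, $\bar c$ lists the counter values, $f$ bounds
  the number of remaining steps, and $b$ stores the second input. We
  write $x\vdash x'$, where $x'=(q',\bar c',f',b')$, in two cases:
  \begin{itemize}
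  \item[\textbullet] $q$ is not the halting instruction, the machine
    goes from $(q,\bar c)$ to $(q',\bar c')$ in one step, $f=f'+1$
    and $b'=b$;
  \item[\textbullet] $q$ is the halting instruction, $q'$ is the
    initial one and $\bar c'=(b,b',0,\ldots,0)$, with $f'$ and $b'$
    arbitrary.
  \end{itemize}
  In an infinite chain $x_0\vdash x_1\vdash\cdots$, the second case
  occurs infinitely often, because $f$ decreases in the first. Let
  $b_0,b_1,\ldots$ be the values of $b$ at the successive halting
  instructions. Between two of them the machine runs on the input
  $(b_i,b_{i+1})$ and halts. So $(b_i)_{i\geq0}$ is an infinite path
  of $R$. Conversely, an infinite path of $R$ gives an infinite
  chain, by setting $f$ to the running time at each start. This chain
  is periodic if the path is.

  Let $k=2d+2$, and let $x^+$ denote $x$ with $1$ added to every
  coordinate. Let $W$ consist of the tuples of $\N^k$ that contain a
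  $0$ and that, if they begin with $0$, have the form $(0,x^+,0,y^+)$
  with $x\vdash y$. This is a window constraint. An infinite chain
  gives the $W$-sequence $0,x_0^+,0,x_1^+,\ldots$\,. Conversely,
  every $W$-sequence contains a $0$ and has this form from its first
  $0$ on. Both claims follow. \qed
\end{proof}

We use two theorems of Kleene on recursive trees of finite sequences
of natural numbers (see~\cite[Chapter~16]{Rogers}). First, having an
infinite branch is a $\Sigma^1_1$-hard property of such trees, under
many-one reductions. Second, some recursive tree has an infinite
branch but no hyperarithmetical one.

\begin{proof}[of Theorem~\ref{theo:four}]
  Given $R$, take $W$ from Lemma~\ref{lem:machine}. By
  Proposition~\ref{prop:game}, the game $\G_W$ has an SPSE if and
  only if $R$ has an infinite path, and every SPSE computes such a
  path. A bounded infinite path contains a cycle, so $\G_W$ has a
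  finite-memory SPSE if and only if $R$ has a cycle.

  Let $R$ be the parent--child relation of a recursive tree whose
  nodes are coded by numbers. Kleene's first theorem gives the
  hardness in~$(i)$. The second one gives~$(ii)$, since anything
  computable from a hyperarithmetical oracle is hyperarithmetical.

  For membership in $\Sigma^1_1$, fix a game, a history $h$, a player
  $j$ and a cost profile~$y$. A play has cost profile $y$ if and only
  if none of its prefixes contradicts $y$, which is decidable for
  each prefix. By K\H{o}nig's lemma, $\Dev_j(\sigma,h)$ contains a
  play with cost profile $y$ if and only if there are suitable
  histories of every length. This condition is arithmetical in
  $\sigma$, and so is the condition that $\out{h}$ has a given cost
  profile. There are countably many histories and cost profiles. So
  being an SPSE is arithmetical in $\sigma$, and having one is
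  $\Sigma^1_1$.

  For~$(iii)$, let $R$ be $\{(0,0)\}$ if a given machine halts, and
  empty otherwise. Then $\G_W$ has a finite-memory SPSE if and only
  if the machine halts. Suppose that a bound $m$ on the number of
  states could be computed from $\G_W$. The machine would then halt
  if and only if some $W$-sequence has all its terms below $m$. This
  is decided by searching for a cycle in a finite graph of
  $k$-tuples, a contradiction. \qed
\end{proof}

\section{Equilibria with Finite Memory}\label{sec:mem}

By Theorem~\ref{theo:four}, the answer to Problem~\ref{pbm:mem} is
negative for four players. We now show that it is negative for three
players and positive for two.

\subsection{Three Players}

\begin{theorem}\label{theo:three}
  There is a three-player game with twenty vertices that has an SPSE
  but no finite-memory SPSE, of any type.
\end{theorem}

Again player~1 can go through infinitely many stages, and a waiting
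time is chosen at each of them. A stage lasts two steps, but the
moment at which the waiting ends has to advance by at least four
steps per stage.

The game $\G_3$ has $\Pi_r=\{1,3\}$, $\Pi_s=\{2\}$, initial vertex
$A$, and the edges
\[
\begin{array}{l}
  A\to B,\,X_1 \qquad X_1\to\cdots\to X_7 \qquad B\to A,\,G_0\\[3pt]
  G_0\to P_0,\,Y \qquad P_0\to G_1,\,C_0 \qquad
  G_1\to P_1,\,Y \qquad P_1\to G_0,\,C_2\\[3pt]
  Y\to Y' \qquad C_0\to C_1\to C_2\to C_3\to C_0 \qquad C_3\to Z,
\end{array}
\]
together with loops on $X_7$, $Y'$ and $Z$. Player~1 owns $A$, $P_0$
and $P_1$, player~2 owns $B$, and player~3 owns the rest. We set
\[
  S_1=\{Y,Z\},\qquad S_2=\{X_7,Z\},\qquad
  S_3=\{Y',C_0,C_1,C_2,C_3\}.
\]
This game starts with the cycle $AB$, and its only exit is $G_0$.

Let $h_0\in(AB)^+G_0$ have length $\ell$. Let $h_s$ be its extension
by $2s$ edges along the cycle $G_0P_0G_1P_1$. A play \emph{aborts at
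stage $s$} if it extends $h_sY$. Its times are then
\[
  t_1=\ell+2s+1,\qquad t_2=\infty,\qquad t_3=\ell+2s+2.
\]
A play \emph{waits from stage $s$} if it extends $h_s$ and enters the
cycle $C_0C_1C_2C_3$ two steps later. Then $t_3=\ell+2s+2$ and
$t_1=t_2$. The earliest possible visit to $Z$ is at time $\ell+2s+6$
for even $s$, and at time $\ell+2s+4$ for odd $s$. So the possible
finite values of $t_1$ are exactly those with
\begin{equation}\label{eq:wait}
  t_1\geq\ell+2s+4 \qquad\text{and}\qquad t_1\equiv\ell+2\pmod 4 .
\end{equation}

\begin{proof}[of Theorem~\ref{theo:three}]
  We first give an SPSE. Player~1 moves from $A$ to $X_1$, from $P_0$
  to $C_0$ and from $P_1$ to $C_2$. Player~2 moves from $B$ to $A$.
  Player~3 never aborts. When the play waits from stage $s$, he
  visits $Z$ at the first possible time that is at least $\ell+4s+6$.
  By~\eqref{eq:wait}, the time $\ell+4s+6$ itself is possible. Let
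  $g$ be a history that has more than one extension to a play.
  \begin{enumerate}
  \item[(1)] \emph{$g$ ends in some $C_i$.} Only player~3 moves, and
    his cost is fixed. Since $t_1=t_2$, Remark~\ref{rem:twins} shows
    that he has no profitable deviation.
  \item[(2)] \emph{$g$ ends in some $G_i$ or $P_i$.} If player~1
    deviates, the play waits from a later stage or stays in the cycle
    $G_0P_0G_1P_1$, and his cost increases. If player~3 aborts, he
    keeps his cost and lowers that of player~1. His other deviations
    are covered by case~(1).
  \item[(3)] \emph{$g$ ends in $A$ or $B$.} Player~3 cannot change
    the play. Player~1 can only postpone the visit to $X_7$, possibly
    forever. This keeps his cost and lowers that of player~2.
    Player~2 can change the play only if $g$ ends in $B$, by moving
    to $G_0$. He then gets $t_2=|g|+7$ instead of $|g|+8$.
  \end{enumerate}
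  No deviation is profitable, so the profile is an SPSE.

  Now let $\sigma$ be any SPSE. Plays that abort are generous. By
  Lemma~\ref{lem:cycle}, there is $h_0\in(AB)^+G_0$ such that
  $\out{h_0}$ does not abort. Set $\pi_s=\out{h_s}$ and
  $d_s=t_1(\pi_s)$. Player~3 may abort after $h_s$, so
  $t_3(\pi_s)\leq\ell+2s+2$. Hence $\pi_s$ aborts at stage $s$ or
  waits from stage~$s$.

  We show by induction that it always waits. This is true for $s=0$.
  If $\pi_s$ waits, then $\pi_{s+1}\in\Dev_1(\sigma,h_s)$, and so
  $d_{s+1}\geq d_s\geq\ell+2s+4$. An abort at stage $s+1$ would give
  $d_{s+1}=\ell+2s+3$. Thus $\pi_{s+1}$ waits too.

  If $d_{s+1}=d_s$, finite or not, then $\pi_{s+1}$ gives players~1
  and~2 the same costs as $\pi_s$, and gives player~3 a larger one.
  It would be a profitable deviation of player~1. So $(d_s)_{s\geq0}$
  is strictly increasing, and all its terms are finite.
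  By~\eqref{eq:wait} we get $d_s\geq d_0+4s$. The time
  $d_s-(\ell+2s+2)$ that $\pi_s$ spends in the cycle $C_0C_1C_2C_3$
  is therefore finite and unbounded. But a strategy of player~3 with
  $m$ states leaves this cycle within $m$ visits to $C_3$, or never.
  Hence $\sigma_3$ is not finite-memory. \qed
\end{proof}

\subsection{Two Players}

The next theorem shows that three players are necessary in
Theorem~\ref{theo:three}.

\begin{theorem}\label{theo:two}
  If a two-player game has an SPSE, then it has a finite-memory SPSE
  with the same costs, and so of the same type. It is decidable
  whether a two-player game has an SPSE.
\end{theorem}

We shall punish all deviations with finitely many plays, in the
manner of Abreu's penal codes~\cite{Abreu} and of~\cite{BBMR}. The
difficulty is that a worst punishment need not exist when the players
are of different kinds.

With two players, $\prec_j$ compares cost profiles lexicographically.
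We write $\rho\preceq_j\rho'$ if $\rho\prec_j\rho'$ or the two plays
have the same costs. This relation is a total preorder, which gives a
one-step deviation principle.

\begin{lemma}\label{lem:onestep}
  A profile $\sigma$ of a two-player game is an SPSE if and only if
  $\out{hu}\preceq_j\out{h}$ for every player $j$, every history $h$
  ending in $V_j$, and every successor $u$ of its last vertex.
\end{lemma}

\begin{proof}
  The condition is clearly necessary. Assume that it holds, and let
  $\rho\in\Dev_j(\sigma,h)$. For $m\geq|h|$, set
  $\pi_m=\out{\rho_0\ldots\rho_m}$. Then $\pi_{|h|}=\out{h}$ and
  $\pi_{m+1}\preceq_j\pi_m$, and the costs of $\pi_m$ converge to
  those of $\rho$ in $[-\infty,+\infty]$. The sequence
  $\Cost_j(\pi_m)$ is nondecreasing, so
  $\Cost_j(\rho)\geq\Cost_j(\out{h})$. In case of equality this
  sequence is constant, and the costs of the other player form a
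  nonincreasing sequence. In both cases $\rho\preceq_j\out{h}$. \qed
\end{proof}

Call a vertex \emph{final} if it lies in $S_1\cup S_2$. Suppose that
a history has visited $S_i$ but not the other set $S_j$. The cost of
player~$i$ is then fixed, so player~$j$ minimizes $\Cost_j$ and
player~$i$ maximizes it. In this zero-sum game, the attractor
construction~\cite{GTW} gives both players memoryless strategies that
are optimal from every vertex. Every SPSE yields the value of this
game after such a history. By Lemma~\ref{lem:onestep}, we may
therefore fix these strategies and \emph{stop each play at its first
final vertex}. We discard the vertices that can no longer be reached
from $v_0$, and we let plays start at any vertex.

A play is now either infinite, with times $(\infty,\infty)$, or
finite. A play of length $n$ ending in the final vertex $w$ has times
$(n+a_1(w),n+a_2(w))$. The numbers $a_i(w)\in\N\cup\{\infty\}$ are
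computable, and at least one of them is $0$. Adding a common prefix
to two plays does not change how they compare.

Let $\Out(v)$ be the set of outcomes of the SPSE of the game started
at $v$. If $\Out(v_0)$ is nonempty, then so is every $\Out(v)$. A
play $\rho$ from $v$ belongs to $\Out(v)$ if and only if it
satisfies the following condition.
\begin{quote}
  (O) For each suffix $\pi$ of $\rho$ that starts at a non-final
  vertex $u\in V_j$, and each successor $u'$ of $u$, there is
  $\pi'\in\Out(u')$ with $u\pi'\preceq_j\pi$.
\end{quote}
Both directions follow from Lemma~\ref{lem:onestep}. For sufficiency,
follow $\rho$ and, after a first deviation, switch to an SPSE with
outcome $\pi'$.

A \emph{witness} consists of a main play $\rho^*$ from $v_0$, and of
a play $\rho_{v,j}$ from $v$ for each vertex $v$ and player $j$,
subject to the following condition.
\begin{quote}
  (W) For each suffix $\pi$ of one of these plays that starts at a
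  non-final vertex $u\in V_j$, and each successor $u'$ of $u$, we
  have $u\rho_{u',j}\preceq_j\pi$.
\end{quote}

\begin{lemma}\label{lem:witness}
  Every $\rho^*\in\Out(v_0)$ is the main play of a witness.
\end{lemma}

\begin{proof}
  We choose each $\rho_{v,j}$ in $\Out(v)$, and we take a
  $\preceq_j$-least element whenever there is one. By~(O),
  condition~(W) holds for every pair $(u',j)$ for which this is
  possible.

  \smallskip\noindent
  \emph{Case 1: the players are of the same kind.} We show that it is
  always possible. A finite play $\pi$ compares with all sufficiently
  long plays as it does with an infinite play. This is clear if
  $t_j(\pi)<\infty$. If $t_j(\pi)=\infty$, then player~$j$ prefers
  every long play to $\pi$ when both players are reachability
  players. He prefers $\pi$ to every long play when both are safety
  players.

  It follows that $\preceq_j$ is preserved under limits of plays. By
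  Lemma~\ref{lem:onestep}, a pointwise limit of SPSE is an SPSE. The
  set of profiles is compact, so $\Out(v)$ is a finite set or
  contains an infinite play. In the latter case, either that play is
  least, or some finite play $\pi\in\Out(v)$ is worse for player~$j$.
  Only finitely many plays $\pi'$ then satisfy $\pi'\preceq_j\pi$. So
  a least element exists in all cases.

  \smallskip\noindent
  \emph{Case 2: $1\in\Pi_r$ and $2\in\Pi_s$.} Player~1 prefers
  lexicographically smaller pairs $(t_1,t_2)$, and player~2 prefers
  lexicographically larger pairs $(t_2,t_1)$. So every nonempty set
  of plays has a $\preceq_1$-greatest and a $\preceq_2$-least
  element. Call $v$ \emph{open} if $\Out(v)$ has no $\preceq_1$-least
  element. It remains to choose $\rho_{v,1}$ for open~$v$.

  For player~1, infinite plays are worse than all finite ones, and
  plays of type $\{2\}$ are worse than those of types $\{1\}$ and
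  $\{1,2\}$. For open $v$, the set $\Out(v)$ thus consists of
  infinitely many finite plays. Define
  \[
    \theta(v)=\begin{cases}
      \{2\} & \text{if $\Out(v)$ contains a play of type $\{2\}$,}\\
      \{1\} & \text{if not, and it contains infinitely many plays of
        type $\{1\}$,}\\
      \{1,2\} & \text{otherwise.}
    \end{cases}
  \]
  In each case $\Out(v)$ contains arbitrarily long plays of type
  $\theta(v)$.

  Let $N$ exceed all finite times of the plays chosen so far,
  including $\rho^*$. Let it also exceed the lengths of the finitely
  many plays of type $\{1\}$ in the sets $\Out(v)$ with
  $\theta(v)=\{1,2\}$. For open $v$, we take for $\rho_{v,1}$ a
  $\preceq_1$-\emph{greatest} play among the plays of $\Out(v)$ that
  have type $\theta(v)$ and length at least $N_{\theta(v)}$. We do
  this first for the types $\{1\}$ and $\{2\}$, with
  $N_{\{1\}}=N_{\{2\}}=N$. We then choose $N_{\{1,2\}}\geq N$ larger
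  than all finite times of these new plays, and treat the last type.

  Suppose that (W) fails. Then some chosen play $\rho=g\pi$ has a
  suffix $\pi$ starting at a vertex $u\in V_1$, with an open
  successor $u'$, such that
  \[
    \pi\prec_1u\eta,\qquad\text{where }\eta=\rho_{u',1}.
  \]
  By (O), there is $\pi'\in\Out(u')$ with $u\pi'\preceq_1\pi$. As
  $\pi'$ is finite, so is $\pi$. If $\eta$ has type $\{2\}$, then so
  has $\pi$. If $\pi$ has type $\{2\}$, then so has $\pi'$, and hence
  so has~$\eta$. Thus $t_1$ is finite on both $\pi$ and $\eta$, or on
  neither. In either case $\pi\prec_1u\eta$ shows that some finite
  time of $\pi$ exceeds $N_{\theta(u')}$. By the choice of the
  bounds, $\rho=\rho_{v,1}$ for an open vertex $v$, and
  \begin{equation}\label{eq:types}
    \theta(u')=\theta(v),\qquad\text{or}\qquad
    \theta(u')=\{1\}\text{ and }\theta(v)=\{1,2\}.
  \end{equation}

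  We claim that $\rho'=gu\eta$ satisfies (O). The suffixes of $\eta$
  do. Any other suffix has the form $\kappa'=g'u\eta$, where
  $\kappa=g'\pi$ is a suffix of $\rho$. Let $x$ be their first
  vertex. If $x\in V_1$, the condition for $\kappa'$ follows from the
  one for $\kappa$, because $\kappa\prec_1\kappa'$. If $x\in V_2$,
  let $x'$ be a successor of $x$ and set $\mu=x\rho_{x',2}$, so that
  $\mu\preceq_2\kappa$. The finite times of $\mu$ are at most $N$,
  and both times of $\kappa'$ exceed $N$. If $t_2(\mu)<\infty$, this
  gives $\mu\prec_2\kappa'$. Otherwise $t_2(\kappa)=\infty$, so
  $\theta(v)=\{1\}$, and $\theta(u')=\{1\}$ by~\eqref{eq:types}. Then
  $t_2(\kappa')=\infty$ and $t_1(\mu)\leq t_1(\kappa)<\infty$, and
  again $\mu\prec_2\kappa'$. This proves the claim.

  So $\rho'\in\Out(v)$. It has type $\theta(u')$ and length greater
  than $N_{\theta(u')}$, and $\rho\prec_1\rho'$. In the first case
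  of~\eqref{eq:types} this contradicts the choice of $\rho_{v,1}$. In
  the second it contradicts the choice of $N$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{theo:two}]
  Consider a witness. Replace each of its infinite plays by an
  ultimately periodic play that has the same first vertex and visits
  no new vertex. This preserves~(W). Let the players follow $\rho^*$
  and, whenever player~$j$ leaves the current play by moving to $u'$,
  let them switch to $\rho_{u',j}$. This profile is finite-memory and
  has the costs of $\rho^*$. It is an SPSE by (W) and
  Lemma~\ref{lem:onestep}. With Lemma~\ref{lem:witness}, this proves
  the first claim, and shows that an SPSE exists if and only if a
  witness does.

  It remains to decide whether there is a witness. Among the plays
  that end in a given final vertex, the preference of each player is
  monotone in the length. So on a finite play, (W) has to be checked
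  only at the first and last occurrences of each vertex. Summarize a
  finite play by the positions of these occurrences, and an infinite
  play by its set of vertices. Then (W) is a condition of Presburger
  arithmetic on the summaries.

  The finitely many summaries of infinite plays from a given vertex
  can be computed. For a finite play, fix its set of vertices and the
  order of their first and last occurrences, and cut the play at
  these positions. Each piece is an arbitrary path with prescribed
  ends whose inner vertices lie in a prescribed set. The lengths of
  such paths form an effectively ultimately periodic set. So the
  possible summaries are effectively definable in Presburger
  arithmetic. The existence of a witness is thus a sentence of this
  decidable theory. \qed
\end{proof}

\section{Extension to Discounted Games}\label{sec:ext}

In a \emph{discounted game}, each edge carries a reward for each
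player. A player who receives the rewards $r_0,r_1,\ldots$ along a
play has cost $-\sum_{l\geq0}\lambda^lr_l$, where $\lambda\in(0,1)$
is fixed. SPSE are defined as before. These games always have secure
equilibria~\cite{DFKSV} and subgame perfect equilibria~\cite{FL}.

\begin{corollary}
  Fix $\lambda\in(0,1)$, and consider turn-based discounted games on
  finite graphs with rewards in $\{-1,0,1\}$. With four players, the
  existence of an SPSE is $\Sigma^1_1$-hard, and some game has an
  SPSE but no hyperarithmetical one. With three players, some game
  has an SPSE but no finite-memory one.
\end{corollary}

\begin{proof}
  In $\G_W$ and $\G_3$, the initial vertex lies in no $S_i$, and a
  play enters each $S_i$ from outside at most once. On the edges that
  enter $S_i$ from outside, give player~$i$ the reward $1$ if
  $i\in\Pi_r$ and $-1$ if $i\in\Pi_s$. All other rewards are $0$. His
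  new cost is $-\lambda^{t_i-1}$ in the first case and
  $\lambda^{t_i-1}$ in the second, with $\lambda^\infty=0$. It is a
  strictly increasing function of $\Cost_i$. So the relations
  $\prec_j$ and the SPSE are unchanged, and the proofs of
  Theorems~\ref{theo:four} and~\ref{theo:three} apply. \qed
\end{proof}

\section{Conclusion and Perspectives}

We have examined whether the results of~\cite{BBD} can be
strengthened to equilibria that are secure in every subgame. For two
players, an equilibrium may fail to exist, but its existence is
decidable and finite memory preserves its type. For three players,
finite memory is no longer enough. For four players, existence is
$\Sigma^1_1$-complete, and the equilibria of a game may all be
uncomputable.

The main question left open is whether existence is decidable for
three players. Our reduction uses one player who deviates, one whose
cost makes old declarations irrelevant, and two who test equality,
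and we do not see how to merge two of these roles. It would also be
useful to know the exact complexity of the two-player problem, for
which we have only proved decidability.

\end{document}
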